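# A Scaling-Based Proof of the Uniqueness Conditions for Sparse Spectral Line Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bourguignon, Carfantan and Idier estimate spectral lines from $N$ samples by $\ell^1$ penalized least squares on a frequency grid. Their main theorem states that at most one minimizer has $N/2$ or fewer nonzero components, provided that any $N$ columns of the dictionary are independent. It also states that this condition holds for regular sampling up to the Nyquist limit, where a duplicated column is removed, and for arbitrary distinct sampling instants outside an isolated set of bandwidths.

This note gives a short, self-contained proof of the whole theorem. The first two assertions follow from known arguments of a few lines. The simplification concerns the third, on irregular sampling: an explicit scaling of rows and columns turns each square block of the dictionary into a matrix that tends to the identity along imaginary bandwidths. No expansion of a determinant, rearrangement inequality or induction is needed. An example with specially chosen complex data shows that a sparse minimizer may coexist with denser ones.

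**Index Terms**—Diagonal scaling, irregular sampling, sparse representations, spectral analysis, uniqueness.

## I. INTRODUCTION

Spectral lines can be estimated from a time series by fitting a large dictionary of cisoids under an $\ell^1$ penalty [1], an instance of *Basis Pursuit De-Noising* [2]. High resolution calls for more frequencies than samples. The criterion is then not strictly convex and may have several minimizers. Neighboring atoms are also nearly parallel, so the uniqueness conditions of [3], [4] are of little use.

Bourguignon, Carfantan and Idier [1] relied instead on the *Unique Representation Property* (URP) of Gorodnitsky and Rao [5], also called *full spark* [6]. Their uniqueness theorem consists of Properties 2–4 of [1]. Two of these parts already have very short proofs. The passage from the URP to uniqueness follows from the convexity argument recorded by Tibshirani [7, Lemma 1], and the regular sampling case amounts to counting the roots of a polynomial [1], [6, Lemma 2].

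The remaining part concerns irregular sampling. Its difficulty is to show that $\det\{e^{s t_n k_m}\}$ is not the zero function of $s$ when the real sequences $t_n$ and $k_m$ are strictly increasing. Three routes are known.

- In [1, Appendix III], the determinant is expanded into $N!$ exponentials. The strict rearrangement inequality shows that the largest exponent occurs once, and linear independence of exponentials gives the result. Both facts are used there without proof.
- For real $s\neq0$, one can bound the number of zeros of a real exponential sum by an induction based on Rolle's theorem [8, Part V]. Quantitative bounds on the determinant in the real case are given in [9].
- One can expand at $s=0$. The first nonzero term has order $N(N-1)/2$ and is proportional to a product of two Vandermonde determinants. See [10, Sec. 3] for such expansions and [11, Appendix B] for a recent use in array processing.

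This note replaces these auxiliary results by the sign of one integral. The tools are classical. Scaling a matrix so that its largest entries lie on the diagonal is known as *Hungarian scaling* [12]. Convex potentials for monotone pairings are treated in [13, Sec. 24], and the integral is a Bregman divergence [14], that is, the gap in Young's inequality. The closest earlier idea is that of Sharify, Gaubert and Grigori [15, Corollary 2.1]: rescaled entrywise powers of a positive matrix tend to a permutation matrix if the optimal assignment is unique. For the present matrix, that hypothesis is the strict rearrangement inequality itself. Writing the scaling explicitly avoids both the hypothesis and the convergence theorem.

I know of no earlier proof of the irregular sampling result along these lines. The claimed gain over known proofs is confined to that part. For the other two, the known short arguments are reproduced in full.

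Section II fixes the notation. Section III states and proves the theorem. Section IV shows by an example in which sense uniqueness must be understood.

## II. STATEMENT OF THE PROBLEM

### A. Dictionary of Cisoids

Let $t_0<\dots<t_{N-1}$ be the sampling instants. Given $f_{\max}>0$ and an integer $P$ with $2P+1>N$, put $f_k=kf_{\max}/P$ and

$$\mathbf W=\left\{\frac1{\sqrt N}\exp(j2\pi f_kt_n)\right\}_{n=0,\dots,N-1,\;k=-P,\dots,P}. \tag{1}$$

A complex $N\times M$ matrix $\mathbf A$, with $M\ge N$, has the URP if every set of $N$ of its columns is linearly independent.

### B. Penalized Criterion

For $\boldsymbol y\in\mathbb C^N$ and $\lambda>0$, define

$$H(\boldsymbol x)=\frac12\|\boldsymbol y-\mathbf A\boldsymbol x\|^2+\lambda\sum_k|x_k|,\qquad \boldsymbol x\in\mathbb C^M. \tag{2}$$

The spectral estimates of [1] are the minimizers of $H$ for $\mathbf A=\mathbf W$.

## III. UNIQUENESS CONDITIONS AND THEIR PROOFS

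Properties 1, 2 and 3 below contain Properties 2, 3 and 4 of [1], respectively. Beyond elementary algebra and calculus, the proofs use one standard fact, which the three earlier routes also need: an entire function that is not identically zero has finitely many zeros in each bounded set.

### A. From the URP to the Sparsest Minimizer

**Property 1:** Suppose that $\mathbf A$ has the URP. Then two distinct minimizers of $H$ differ in more than $N$ components. Consequently:

- If a minimizer has $K$ nonzero components, every other minimizer has more than $N-K$.
- At most one minimizer has $N/2$ or fewer nonzero components. When it exists, it is the unique sparsest minimizer.

*Proof:* Let $\hat{\boldsymbol x}$ and $\hat{\boldsymbol x}+\boldsymbol d$ be distinct minimizers, with $K$ and $K'$ nonzero components. If $\boldsymbol d$ had at most $N$ nonzero components, the URP would give $\mathbf A\boldsymbol d\ne\boldsymbol 0$. The function $\alpha\mapsto H(\hat{\boldsymbol x}+\alpha\boldsymbol d)$, $\alpha\in\mathbb R$, is $\alpha^2\|\mathbf A\boldsymbol d\|^2/2$ plus a convex function. It would then be strictly convex, and could not be minimal at both $0$ and $1$. Thus $\boldsymbol d$ has more than $N$ nonzero components, and $K+K'>N$ gives both consequences. ∎

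### B. The URP for Dictionaries of Cisoids

*1) Regular Sampling:* Let $t_n=nT_s$. At the Nyquist limit $f_{\max}=1/(2T_s)$, the columns $k=\pm P$ coincide. In that case the column $k=-P$ is removed, as in [1, Appendix II].

**Property 2:** With this convention, $\mathbf W$ has the URP for regular sampling whenever $0<f_{\max}\le1/(2T_s)$, however fine the grid.

*Proof:* The numbers $z_k=\exp(j2\pi f_kT_s)$ are distinct, since $f_kT_s\in(-1/2,1/2]$. A nontrivial combination of the rows of $\mathbf W$ lists the values at the $z_k$ of a nonzero polynomial of degree less than $N$, so it cannot vanish on $N$ columns. Hence every $N\times N$ block is invertible. ∎

*2) Irregular Sampling:* The instants are now only assumed to be distinct.

**Property 3:** Fix $t_0<\dots<t_{N-1}$ and $P$. Each bounded interval contains only finitely many values of $f_{\max}$ for which $\mathbf W$ fails the URP. In particular, these values are isolated.

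*Proof:* There are finitely many choices of $N$ columns, so it suffices to treat one, say $k_0<\dots<k_{N-1}$. Up to the factor $1/\sqrt N$, they form the matrix $\{e^{st_nk_m}\}_{n,m}$, where $s=j2\pi f_{\max}/P$.

Let $\tau$ be the piecewise linear interpolant of the points $(k_n,t_n)$, let $\varphi$ be a primitive of $\tau$, and set

$$b_{nm}=\int_{k_n}^{k_m}\bigl(\tau(u)-t_n\bigr)\,du=\varphi(k_m)-\bigl[\varphi(k_n)-t_nk_n\bigr]-t_nk_m. \tag{3}$$

Multiplying row $n$ by $e^{s[\varphi(k_n)-t_nk_n]}$ and column $m$ by $e^{-s\varphi(k_m)}$ turns the matrix into $\{e^{-sb_{nm}}\}$. The columns are therefore dependent exactly at the zeros of the entire function

$$D(s)=\det\{e^{-sb_{nm}}\}.$$

Since $\tau$ is strictly increasing, the integrand in (3) has the sign of $u-k_n$. Hence $b_{nm}>0$ for $m\ne n$, while $b_{nn}=0$. As $s\to+\infty$ along the real axis, it follows that $D(s)\to\det\mathbf I=1$. So $D$ is not identically zero, and it has finitely many zeros in each bounded set. ∎

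This completes the proof of the theorem. Formula (3) has a familiar special case. If $t_n=k_n$, then $b_{nm}=(k_m-k_n)^2/2$, and the scaling is Bluestein's chirp factorization [16], which gives a Gaussian kernel for real $s>0$. In general, $\varphi$ serves as the phase of a chirp adapted to the sampling instants.

## IV. AN EXAMPLE WITH SEVERAL MINIMIZERS

The theorem gives uniqueness *among sparse minimizers*. Sections V and VI of [1] describe it informally as uniqueness of the minimizer. That stronger statement is not what Properties 2–4 of [1] assert, and it can fail under their hypotheses. The following example is in the spirit of the known obstructions for close spikes of opposite signs [17, Sec. 2.5]. It plays no role in Section III.

**Property 4:** Let $N\ge3$, $t_n=n$, $P=N-1$ and $f_{\max}=1/2$, and let $\mathbf A=\mathbf W$ with the column $k=-P$ removed. For every $\lambda>0$, there is $\boldsymbol y\in\mathbb C^N$ for which $H$ has two distinct minimizers with exactly $2$ and $N-1$ nonzero components.

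*Proof:* See the Appendix. ∎

This dictionary has the URP by Property 2, so the bound $K+K'\ge N+1$ of Property 1 is attained. For $N\ge5$, a minimizer with fewer than $N/2$ nonzero components need not be the only minimizer. The data are specially constructed, and the example says nothing about typical observations.

## V. CONCLUSION

The uniqueness theorem of [1] follows from strict convexity along a line, a count of polynomial roots, and the scaling (3). The first two arguments were known. The third handles arbitrary distinct sampling instants, and the only determinant it evaluates is that of the identity matrix. Like the original proof, it shows that the exceptional bandwidths are isolated without locating them.

## APPENDIX
## PROOF OF PROPERTY 4

Put $z_k=e^{j\pi k/P}$ for $k=1-P,\dots,P$. The polynomial

$$Q(z)=(z^P-1)(z-z_1)(z-z_{-1})$$

has $N+1$ simple roots, namely the $z_k$ with $k$ even or $k=\pm1$. Set $d_k=1/Q'(z_k)$ for these indexes and $d_k=0$ otherwise. The sum $\sum_kd_kz_k^n$ is the coefficient of $z^N$ in the Lagrange interpolant of $z^n$ at these roots. It vanishes for $0\le n<N$, so $\mathbf W\boldsymbol d=\boldsymbol0$. Differentiation gives

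$$Q'(z_k)=2P\left(\cos\frac{\pi k}{P}-\cos\frac\pi P\right)\quad(k\text{ even}),\qquad Q'(z_{\pm1})=\mp4j\sin\frac\pi P .$$

Let $\sigma_k=-1$ for even $k$ and $\sigma_k=j$ for odd $k$. Then $d_k/\sigma_k$ is negative for $k\in\{-1,0\}$ and positive at the other $N-1$ roots.

Define $\hat{\boldsymbol x}$ as $-\boldsymbol d$ on $\{-1,0\}$ and zero elsewhere, and put $\hat{\boldsymbol x}'=\hat{\boldsymbol x}+\boldsymbol d$. These vectors have $2$ and $N-1$ nonzero components and the same image under $\mathbf W$. In both, component $k$ is a nonnegative multiple of $\sigma_k$.

Let $\boldsymbol r\in\mathbb C^N$ be zero except for

$$r_0=\lambda\sqrt N\,\frac{j-1}2,\qquad r_{N-1}=-\lambda\sqrt N\,\frac{j+1}2 .$$

Since $z_k^{N-1}=(-1)^k$, we have $\mathbf W^\dagger\boldsymbol r=\lambda\boldsymbol\sigma$, where $\dagger$ denotes the conjugate transpose. Take $\boldsymbol y=\mathbf W\hat{\boldsymbol x}+\boldsymbol r$. For every $\boldsymbol x$,

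$$\frac12\|\boldsymbol y-\mathbf W\boldsymbol x\|^2\ge\Re\bigl(\boldsymbol r^\dagger(\boldsymbol y-\mathbf W\boldsymbol x)\bigr)-\frac12\|\boldsymbol r\|^2,$$

$$\lambda\sum_k|x_k|\ge\lambda\,\Re\sum_k\sigma_k^*x_k=\Re(\boldsymbol r^\dagger\mathbf W\boldsymbol x).$$

Adding gives $H(\boldsymbol x)\ge\Re(\boldsymbol r^\dagger\boldsymbol y)-\|\boldsymbol r\|^2/2$. Both inequalities are equalities at $\hat{\boldsymbol x}$ and at $\hat{\boldsymbol x}'$, so both vectors minimize $H$. ∎
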